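\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\def\R{\mathbb R}\def\E{\mathbb E}\def\Pr{\mathbb P}
\def\W{\mathcal W}\def\D{\mathcal D}\def\N{\mathcal N}
\def\C{\mathcal C}\def\cE{\mathcal E}\def\e{\mathrm e}
\def\tO{\widetilde O}\def\Id{\mathrm{Id}}\def\tr{\mathrm{Tr}\,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The Jarzynski--Crooks identity across singular constraints]{The Jarzynski--Crooks identity for constrained Langevin dynamics across Morse--Bott singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Leli\`evre, Rousset and Stoltz proved a Jarzynski--Crooks identity for Langevin dynamics driven by a moving constraint $\xi(q)=z(t)$, assuming that $\nabla\xi$ has full rank on all the level sets visited. We allow the schedule to cross singularities of Morse--Bott type, transversally and at intermediate times, so that the level sets may change topology. The dimension, the codimension and the smooth friction matrix are arbitrary. (i) We prove that almost no trajectory with bounded positions is stopped by a saddle. (ii) When the union of the visited level sets is compact, the identity holds if and only if no component born during the switching is connected to the final time. Otherwise, an exact formula holds with one additional term per birth. (iii) The identity therefore applies to the stretching of a chain with rigid bonds through its folded collinear configurations. An example shows that it can fail at a degenerate critical point which is not an extremum.
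\end{abstract}

\maketitle

\section{Introduction and main results}

The relations of Jarzynski~\cite{Ja} and Crooks~\cite{Cr} express a free energy difference through the work done on a system driven at finite speed. When the states are labelled by a reaction coordinate $\xi$, a natural way to drive the system is to impose a moving constraint $\xi(q_t)=z(t)$. Leli\`evre, Rousset and Stoltz~\cite[Theorem~5.3]{LRS} proved the corresponding identity for Langevin dynamics, assuming that $\nabla\xi$ has full rank along the way.

This assumption can fail for topological reasons. If the level sets stay in a compact region and the initial and final ones are not diffeomorphic, the rank must drop somewhere. It also drops in one of the simplest pulling experiments: for a long chain with rigid unit bonds, it does so each time the end-to-end distance increases by~$2$. At such points the constraining force is singular, and it is not clear that the dynamics can be continued. This paper determines what becomes of the identity at nondegenerate singularities.

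\subsection{General setting}

Positions lie in $\D=\R^d/\Lambda$, where $\Lambda$ is a discrete subgroup, possibly trivial. The Hamiltonian is $H(q,p)=|p|^2/2+V(q)$. A constant mass matrix $M$ is reduced to the identity by the change of variables $(M^{1/2}q,M^{-1/2}p)$. The potential $V$, the reaction coordinate $\xi:\D\to\R^m$, the schedule $z:[0,T]\to\R^m$ and the $d\times d$ matrix $\sigma(q)$ are smooth, and $n=d-m\ge1$. The friction is $\gamma=\frac\beta2\sigma\sigma^T$, with $\beta>0$. It may be degenerate or zero.

Let $\Sigma_t=\xi^{-1}(z(t))$ and $G=\nabla\xi^T\nabla\xi$. The regular part of the phase space at time $t$ is
\[
\cE_t=\big\{(q,p)\ :\ q\in\Sigma_t,\ \det G(q)>0,\ \nabla\xi(q)^Tp=\dot z(t)\big\}.
\]
We denote by $\nu_t$ its Liouville measure, and by $\cE$ the union of the sets $\{t\}\times\cE_t$. Throughout, we assume that for $t\in\{0,T\}$ the matrix $G$ is invertible on $\Sigma_t$ and $Z_t=\int\e^{-\beta H}d\nu_t\in(0,\infty)$. For these two times, set $\mu_t=Z_t^{-1}\e^{-\beta H}\nu_t$.

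Let $P=\Id-\nabla\xi\,G^{-1}\nabla\xi^T$, $\sigma_P=P\sigma$ and $\gamma_P=P\gamma P$. The switched constrained Langevin dynamics of~\cite{LRS} is
\begin{equation}\label{eq:SCL}
\left\{\begin{aligned}
dq_t&=p_t\,dt,\\
dp_t&=\big(-\nabla V+\nabla\xi\,\lambda-\gamma_Pp_t\big)\,dt+\sigma_P\,dW_t,
\end{aligned}\right.
\end{equation}
where $W$ is a standard Brownian motion and
\[
\lambda(t,q,p)=G^{-1}\big(\ddot z(t)+\nabla\xi^T\nabla V-\mathrm{Hess}_q(\xi)(p,p)\big).
\]
The power of the constraining force and its work are
\[
w(t,q,p)=\dot z(t)\cdot\lambda(t,q,p),\qquad \W_{t_1,t_2}=\int_{t_1}^{t_2}w(t,q_t,p_t)\,dt .
\]
The \emph{forward process} solves~\eqref{eq:SCL} with initial law $\mu_0$. The \emph{backward process} $(q^{\rm b}_{t'},p^{\rm b}_{t'})$ has initial law $\mu_T$, and $(q^{\rm b},-p^{\rm b})$ solves~\eqref{eq:SCL} for the schedule $z(T-t')$.

The coefficients are smooth on $\cE$, so both processes are defined until they leave every compact subset of $\cE$. They are then \emph{killed}. Their lifetimes are denoted by $\zeta$ and $\zeta^{\rm b}$, with the value $\infty$ for a path defined on all of $[0,T]$. A killed forward path is given the weight $\e^{-\beta\W}=0$ (see Remark~\ref{rem:weight}).

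We say that the \emph{Jarzynski--Crooks identity holds} if $\zeta^{\rm b}=\infty$ almost surely and, for all nonnegative measurable path functionals $\varphi$,
\begin{equation}\label{eq:JC}
Z_0\,\E\Big[\varphi(q,p)\,\e^{-\beta\W_{0,T}}\Big]=Z_T\,\E\Big[\varphi^{\rm r}(q^{\rm b},p^{\rm b})\Big].
\end{equation}
Here $\varphi^{\rm r}$ is $\varphi$ evaluated on the time-reversed path. The case $\varphi=1$ is Jarzynski's equality $\E\,\e^{-\beta\W_{0,T}}=Z_T/Z_0$.

\subsection{Singular constraints}

Define the \emph{track} of the constraint and its singular set by
\[
\N=\{(t,q)\in[0,T]\times\D:\ q\in\Sigma_t\},\qquad \C=\{(t,q)\in\N:\ \det G(q)=0\}.
\]
The hypothesis of~\cite{LRS} is $\C=\emptyset$. We replace it by the following two conditions, together called (MB).
\begin{itemize}
\item[(MB1)] At each $(t,q)\in\C$, the range of $\nabla\xi(q)^T$ and the vector $\dot z(t)$ span $\R^m$.
\end{itemize}
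Under (MB1), $\N$ is a manifold of dimension $n+1$, and $\C$ is the critical set of the time function $t:\N\to\R$.
\begin{itemize}
\item[(MB2)] The time function is Morse--Bott: $\C$ is a submanifold whose components have positive codimension in $\N$, and at each point of $\C$ the kernel of the Hessian of $t$ is the tangent space of $\C$.
\end{itemize}
On a connected component of $\C$, of dimension $n_0$, this Hessian has $n_+$ positive and $n_-$ negative eigenvalues, with $n_++n_-+n_0=n+1$. We call the component a \emph{birth} if $n_-=0$, a \emph{death} if $n_+=0$, and a \emph{saddle} otherwise.

For $m=1$, (MB) holds when $\xi$ is a nonconstant Morse--Bott function and the schedule meets its critical values with nonzero speed. For $\D=\R^d$ and any $m$, it holds after almost every affine perturbation of $\xi$ (Proposition~\ref{p:generic}). Allowing $n_0>0$ matters for molecular reaction coordinates, which usually have continuous symmetries.

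To our knowledge, all previous fluctuation identities for constraints of this type assume full rank. This is so for overdamped dynamics in~\cite{LRS07,HSZ}, and for the recent discrete Langevin schemes of~\cite{SCGLS}. The stochastic thermodynamics on evolving manifolds of~\cite{NSTS} assumes that the manifolds remain diffeomorphic. Related geometric degenerations have been studied for other questions, namely the heat equation in domains undergoing Morse transitions~\cite{OR} and geodesics in thin static necks~\cite{GL}.

\subsection{Trajectories near a saddle}

\emph{The first contribution} is that, under (MB), a forward trajectory with bounded positions can almost surely be killed only at a death (Theorem~\ref{th:saddle}).

Counting dimensions does not suffice to prove this. At a time $s$ before an isolated singular point is reached, the region $|q|\lesssim s^{1/2}$, $|p|\lesssim s^{-1/2}$ around it has Liouville measure of order one. It could therefore hold a positive fraction of the trajectories, and at a death it can.

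We first confine collapsing trajectories to this region, up to arbitrarily small powers of $s$, by a localized virial identity. We then show that Joachimsthal's classical first integral for motion on quadrics is asymptotically conserved. This fixes the sign of the leading part of the constraining force, and squeezes the trajectories in $n_+$ directions. We conclude with a phase space volume estimate, in the spirit of the improbability of collisions in celestial mechanics~\cite{Sa,FK}.

\subsection{Jarzynski--Crooks relations across singular points}

Say that a birth $C$, occurring at time $t_C$, is \emph{connected to the final time} if there is a continuous path $t\in[t_C,T]\mapsto(t,x(t))\in\N$ which starts in $C$ and avoids $\C$ for $t>t_C$.

\emph{The second contribution}, and the main result, is Theorem~\ref{th:main}. Under (MB), and for a compact track,
\[
\text{the Jarzynski--Crooks identity holds}\iff\text{no birth is connected to the final time}.
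\]
The criterion does not involve the potential, the temperature, the masses or the friction. When it fails, we give an exact corrected formula which uses only forward trajectories. For a noncompact track without births, the identity holds provided the backward positions do not escape to infinity. This last statement contains~\cite[Theorem~5.3]{LRS}, where the processes are taken to be globally defined.

\emph{The third contribution} is a pair of examples. The singularities of the pulled chain below full extension are all saddles, so the identity holds across them (Proposition~\ref{p:chain}). On the other hand, it can fail at a degenerate critical point at which no component is created (Proposition~\ref{p:cubic}). Thus (MB2) cannot simply be dropped.

All the results concern the continuous-time dynamics~\eqref{eq:SCL}. We do not treat its discretization or its overdamped limit.

\subsection{Organization of the paper}

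Section~\ref{sec:prelim} collects facts on phase space measures and on the geometry near $\C$. Section~\ref{sec:saddle} analyzes the killed trajectories. The fluctuation identities are proved in Section~\ref{sec:JC}, and the examples are given in Section~\ref{sec:ex}. Two technical results are postponed to Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

We fix some notation in Section~\ref{sec:not} and prove a time reversal formula in Section~\ref{sec:meas}. Neither uses (MB). Section~\ref{sec:geom} then reduces the constraint to a scalar one near the singular set.

\subsection{Notation}\label{sec:not}

The letter $c$ denotes a positive deterministic constant which may change at each occurrence. Matrices carry the Frobenius norm. We write $v=|p|$ and $B_t=\int_0^t\sigma_P\,dW$. It\^o's formula gives
\begin{equation}\label{eq:energy}
dH(q_t,p_t)=\Big(w-p_t\cdot\gamma_Pp_t+\tfrac12|\sigma_P|^2\Big)dt+p_t\cdot dB_t .
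\end{equation}
Hence, while $q_t$ stays in a compact set,
\begin{equation}\label{eq:kin}
d(v^2)=\big(2w+O(1+v^2)\big)dt+2p_t\cdot dB_t .
\end{equation}

A continuous local martingale $M$ on a bounded stochastic interval is a time-changed Brownian motion. We use three almost sure consequences:
\begin{itemize}
\item $M-\varepsilon\langle M\rangle$ is bounded above for every $\varepsilon>0$;
\item $M$ is bounded on the event where $\langle M\rangle$ is bounded;
\item $M$ is H\"older of every order less than $1/2$ on the event where $\langle M\rangle$ is Lipschitz.
\end{itemize}

We also use two classical theorems on Stratonovich equations with smooth compactly supported coefficients~\cite[Chapter~VI, \S\S7--8]{IW}. By the Wong--Zakai theorem, the solutions driven by the dyadic piecewise linear interpolations of $W$ converge to the true solution, uniformly in probability. By the Stroock--Varadhan theorem, every solution driven by a smooth deterministic control lies in the support of the law of the true solution.

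\subsection{Phase space measures and time reversal}\label{sec:meas}

The measure $\nu_t$ is the volume associated with the symplectic form $dq\wedge dp$ on $\cE_t$. It is also the product of the surface measure on $\Sigma_t$ and the Lebesgue measure on the $n$-dimensional affine spaces of admissible momenta~\cite[Section~2.3]{LRS}. The vector fields
\[
X_0=\partial_t+p\cdot\nabla_q+(\nabla\xi\,\lambda-\nabla V)\cdot\nabla_p,\qquad
X_{\rm f}=-(\gamma_Pp)\cdot\nabla_p,\qquad X_j=(\sigma_Pe_j)\cdot\nabla_p
\]
are smooth on the open set $\{\det G>0\}$ and tangent to $\cE$. Here $(e_j)_{1\le j\le d}$ is the canonical basis. Since $\sigma_P$ depends only on $q$, the It\^o and Stratonovich forms of~\eqref{eq:SCL} coincide. The integral curves of $X_0$ are called \emph{Hamiltonian trajectories}.

\begin{lemma}\label{l:dual}
Let $0\le t_1<t_2\le T$ and $\vartheta\in\{0,1\}$. Consider, for a duration $t_2-t_1$, the equations
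\[
dx^\pm=\pm(X_0+\vartheta X_{\rm f})(x^\pm)\,dt+\sum_jX_j(x^\pm)\circ dW^j ,
\]
with $x^+$ started in $\cE_{t_1}$ and $x^-$ in $\cE_{t_2}$. For every nonnegative measurable functional $\varphi$, extended by $0$ to killed paths,
\begin{equation}\label{eq:dual}
\int\E_x\Big[\varphi(x^+)\,\e^{-\vartheta\int_{t_1}^{t_2}\tr\gamma_P\,dt}\Big]\nu_{t_1}(dx)=\int\E_y\big[\varphi^{\rm r}(x^-)\big]\,\nu_{t_2}(dy).
\end{equation}
\end{lemma}

\begin{proof}
On variations at fixed time, the derivative of $dq\wedge dp$ along the flow of $X_0$ is $\sum_id\xi_i\wedge d\lambda_i$, because Hessians are symmetric. This vanishes on $\cE_t$. So $X_0$ is divergence free for $dt\,\nu_t$. The fields $X_j$ translate each affine space of momenta, and are divergence free as well. The field $X_{\rm f}$ preserves these spaces and has divergence $-\tr\gamma_P$.

Replace $W$ by a dyadic piecewise linear interpolation. The equation for $x^+$ then defines a diffeomorphism between open subsets of $\cE_{t_1}$ and $\cE_{t_2}$, with Jacobian $\exp(-\vartheta\int\tr\gamma_P\,dt)$. The reversed paths solve the equation for $x^-$, driven by the reversed interpolation, whose increments have the same law. A change of variables gives~\eqref{eq:dual} for the approximate equations.

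It is enough to pass to the limit when $\varphi$ is a bounded continuous functional of ambient paths which vanishes on paths leaving some compact subset of $\{\det G>0\}$, since these functionals determine both measures. For such $\varphi$, we may multiply the vector fields by a cutoff equal to $1$ near this compact set. The starting points that contribute form sets of finite measure. The Wong--Zakai theorem and dominated convergence then give the result.
\end{proof}

On a compact set $K\subset\D$, the functions $V$ and $\tr\gamma_P$ are bounded. The case $\vartheta=1$ therefore gives, for the forward process, every $t$ and every Borel set $U$,
\begin{equation}\label{eq:density}
\Pr\big(\zeta>t,\ q_{[0,t]}\subset K,\ (q_t,p_t)\in U\big)\le c_K\,\nu_t(U\cap\cE_t).
\end{equation}

\begin{lemma}\label{l:support}
Let a Hamiltonian trajectory be defined on $[t_1,t_2]$. With positive probability, the solution of~\eqref{eq:SCL} with the same initial point survives until $t_2$ and lies in a prescribed uniform neighborhood of this trajectory.
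\end{lemma}

\begin{proof}
Along the trajectory, the control $\frac\beta2\sigma_P^Tp$ cancels the friction. Cut off the coefficients away from the trajectory and apply the Stroock--Varadhan theorem.
\end{proof}

\subsection{The constraint near its singular set}\label{sec:geom}

Assume (MB) and fix a compact set $K\subset\D$. Time is locally constant on the closed set $\C$, so the singular points with position in $K$ occur at finitely many times. Let $t_*$ be one of them, and set
\[
C_*=\{q:(t_*,q)\in\C\},\qquad r(q)=\mathrm{dist}(q,C_*).
\]

At a singular point, (MB1) implies that $\dot z$ is not in the range of $\nabla\xi^T$. The tangent space of $\N$ there is thus $\{0\}\times\ker\nabla\xi^T$, and the projection $\N\to\D$ is an immersion. This projection is injective on the compact set $\{t_*\}\times\{q\in C_*:\mathrm{dist}(q,K)\le1\}$. It therefore embeds a neighborhood of this set onto a submanifold $S\subset\D$ of dimension $n+1$. In that neighborhood, $\N$ is the graph $t=t_*+\tau(q)$ of a smooth function $\tau:S\to\R$.

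Let $g$ and $A$ be the Riemannian gradient and Hessian of $\tau$ on $S$. We regard $A(q)$ as a symmetric operator on $\R^d$ vanishing on $(T_qS)^\perp$.

Choose $\delta\in(0,1)$ so small that $t_*$ is the only singular time over $K$ in $[t_*-\delta,t_*+\delta]\subset[0,T]$, and that
\begin{equation}\label{eq:region}
\{(t,q)\in\N:\ q\in K,\ |t-t_*|\le\delta,\ r(q)\le\delta\}
\end{equation}
lies in the above neighborhood. For $\delta$ small, $r^2$ is smooth near the positions in~\eqref{eq:region}, and $u=\nabla(r^2/2)$ equals $q-\bar q$, where $\bar q$ is the nearest point of $C_*$. Moreover,
\begin{equation}\label{eq:u}
|u|=r,\qquad \nabla u\le\Id ,
\end{equation}
because $r^2-|q|^2$ is locally an infimum of affine functions.

\begin{lemma}\label{l:geom}
For $\delta$ small enough, the following estimates hold in the region~\eqref{eq:region}. If $\bar q\in C_*$ and $Y=q-\bar q$ satisfies $|Y|\le\delta$, then
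\begin{equation}\label{eq:taylor}
\tau(q)=\tfrac12Y\cdot A(\bar q)Y+O(|Y|^3),\qquad g(q)=A(\bar q)Y+O(|Y|^2).
\end{equation}
In addition,
\begin{equation}\label{eq:sizes}
c^{-1}r\le|g|\le cr,\qquad|\tau|\le cr^2,\qquad u\cdot g=2\tau+O(r^3).
\end{equation}
For $(q,p)\in\cE_t$, one has $g\cdot p=1$ and
\begin{equation}\label{eq:force}
\nabla\xi\,\lambda=wg+O(1+v^2),\qquad w|g|^2=g\cdot\nabla V-p\cdot Ap .
\end{equation}
Finally, for all $(q,p)\in\cE_t$ with $q\in K$ and $|t-t_*|\le\delta$, whatever the value of $r$,
\begin{equation}\label{eq:wbound}
|w|\le c\,(1+v^2)/r^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\tau$ and $g$ vanish on $C_*$, Taylor's formula gives~\eqref{eq:taylor}. Apply it with $Y=u$. This vector is orthogonal to $T_{\bar q}C_*$, and its component normal to $T_{\bar q}S$ is $O(r^2)$. By (MB2), $|A(\bar q)u|$ is then comparable to $r$, and~\eqref{eq:sizes} follows.

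The vector $(1,p)$ is tangent to $\N$, so $p\in T_qS$ and $g\cdot p=1$. The force $\nabla\xi\,\lambda$ is orthogonal to $T_qS\cap g^\perp=T_q\Sigma_t$. Its component along $T_qS$ is therefore a multiple of $g$, with coefficient $p\cdot\nabla\xi\,\lambda=w$.

The Hamiltonian trajectory through $(t,q,p)$ stays locally in $S$, so its acceleration normal to $S$ is $O(v^2)$. This gives the first relation in~\eqref{eq:force}. Differentiating $\tau=t-t_*$ twice along this trajectory gives the second.

For $r\le\delta$, \eqref{eq:wbound} follows from~\eqref{eq:sizes} and~\eqref{eq:force}. For $r\ge\delta$, it holds because $G^{-1}$ and $r$ are bounded, by compactness.
\end{proof}

In the region~\eqref{eq:region}, the dynamics thus reads
\begin{equation}\label{eq:local}
dp_t=\big(wg+O(1+v^2)\big)dt+dB_t .
\end{equation}

\section{Constrained Langevin processes near a singular point}\label{sec:saddle}

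This section is devoted to the following result.

\begin{theorem}[Saddles are avoided]\label{th:saddle}
Assume {\rm(MB)}. Almost surely on the event where $\zeta\le T$ and $(q_t)_{t<\zeta}$ is bounded, $(t,q_t)$ converges as $t\uparrow\zeta$ to a point of a death. Almost surely on the event where $\zeta^{\rm b}\le T$ and $(q^{\rm b}_{t'})_{t'<\zeta^{\rm b}}$ is bounded, $(T-t',q^{\rm b}_{t'})$ converges to a point of a birth.
\end{theorem}

Reversing the schedule exchanges births and deaths, so only the first statement needs a proof. After a localization (Section~\ref{sec:loc}), we bound the momentum of a killed trajectory (Section~\ref{sec:virial}), refine the bounds in some directions (Section~\ref{sec:joa}), and estimate a volume (Section~\ref{sec:vol}).

\subsection{Localization}\label{sec:loc}

While $(t,q_t)$ stays in a compact subset of $\N\setminus\C$, one has $|w|\le c(1+v^2)$. By~\eqref{eq:kin}, $\ln(1+v^2)$ then has bounded drift and diffusion coefficients, and $v$ cannot blow up. So, almost surely, a killed path with bounded positions accumulates on $\C$ at time $\zeta$. It is therefore enough to work on countably many events of the form
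\[
\Omega_*=\{\zeta=t_*,\ q_t\in K\text{ for all }t<t_*\},
\]
with $K$ and $t_*$ as in Section~\ref{sec:geom}.

Set $s=t_*-t$. We write $f=\tO(s^\alpha)$ if, almost surely on $\Omega_*$, $s^{\varepsilon-\alpha}f$ is bounded as $s\to0$ for every $\varepsilon>0$. The bound may be random.

It\^o's formula is applied from a deterministic time until the exit from the region where the estimates in use are valid. Taking countably many starting times covers all the paths that eventually stay in that region.

\subsection{A bound on the momentum}\label{sec:virial}

\begin{lemma}\label{l:speed}
One has $v=\tO(s^{-1/2})$. Consequently, almost surely on $\Omega_*$, $q_t$ converges to a point $q_*\in C_*\cap K$, and $|q_t-q_*|=\tO(s^{1/2})$.
\end{lemma}

\begin{proof}
Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Fix $L\ge2/\delta$ and consider $s\le L^{-3}$. Define
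\[
D=\chi\Big(\frac{r^2}{Ls}\Big)\,u\cdot p+s\,v^2 .
\]
The first term is supported where $r\le2\sqrt{Ls}\le2/L\le\delta$. In this proof, $c$ does not depend on $L$.

Differentiating the cutoff contributes to the drift of $D$ the term
\[
\chi'\Big(\frac{r^2}{Ls}\Big)\Big(\frac{2(u\cdot p)^2}{Ls}+\frac{r^2\,u\cdot p}{Ls^2}\Big)\le c\sqrt{\frac Ls}\,v\le c\Big(\frac{v^2}L+\frac{L^2}s\Big),
\]
where we used $\chi'\le0$. On the support of the cutoff, $\tau=-s$. By \eqref{eq:u}, \eqref{eq:sizes}, \eqref{eq:wbound} and~\eqref{eq:local}, the drift of $u\cdot p$ there is at most
\[
v^2-2sw+c\,r(1+v^2).
\]
By~\eqref{eq:kin}, the drift of $sv^2$ is at most $-v^2+2sw+cs(1+v^2)$. In the sum, the power appears only through $2(1-\chi)sw$. This term is supported where $r^2\ge Ls$, so~\eqref{eq:wbound} bounds it by $c(1+v^2)/L$. Altogether,
\[
dD\le\Big(\frac cL\,v^2+\frac{cL^2}s\Big)dt+dM,\qquad dM=(\chi u+2sp)\cdot dB,
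\]
with $d\langle M\rangle\le c(1+v^2)\,dt$.

Now $M-\langle M\rangle/L$ is bounded above, and $D\ge sv^2-2\sqrt{Ls}\,v\ge sv^2/2-2L$. Let $I(t)=\int_{t_*-L^{-3}}^tv^2$. Integrating the inequality for $D$ gives
\begin{equation}\label{eq:gronwall}
s\,v^2\le\varepsilon I+\kappa\,|\ln s|,\qquad\varepsilon=c/L,
\end{equation}
with an almost surely finite $\kappa$. Hence $\frac d{dt}(s^\varepsilon I)\le\kappa s^{\varepsilon-1}|\ln s|$, which is integrable. So $I=O(s^{-\varepsilon})$, and~\eqref{eq:gronwall} gives $v^2=O(s^{-1-\varepsilon})$. Since $L$ is arbitrarily large, $v=\tO(s^{-1/2})$.

In particular $v$ is integrable, and $q_t$ converges at the stated rate. The limit lies in $C_*$ by Section~\ref{sec:loc}.
\end{proof}

The path thus ends in the region~\eqref{eq:region}. Since $\tau(q_t)=-s$, Lemma~\ref{l:geom} yields
\begin{equation}\label{eq:orders}
c^{-1}\sqrt s\le r=\tO(s^{1/2}),\qquad w=\tO(s^{-2}).
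\end{equation}

\subsection{The sign of the constraining force}\label{sec:joa}

For $\bar q\in C_*\cap K$, let $\Pi_\pm(\bar q)$ be the orthogonal projectors onto the positive and negative spectral subspaces of $A(\bar q)$. Let $\Pi_0(\bar q)$ be the orthogonal projector onto $T_{\bar q}C_*$. By (MB2), these projectors depend smoothly on $\bar q$.

\begin{lemma}\label{l:squeeze}
One has $\Pi_+(q_*)(q_t-q_*)=\tO(s)$ and $\Pi_0(q_*)\,p_t=\tO(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Joachimsthal's integral.} Set $J=-|g|^2\,p\cdot Ap$. By~\eqref{eq:local},
\[
d|g|^2=2\,g\cdot Ap\,dt,\qquad d(p\cdot Ap)=\big(2w\,g\cdot Ap+O(1+v^3)\big)dt+2Ap\cdot dB .
\]
Therefore
\[
dJ=-2(g\cdot Ap)\big(p\cdot Ap+w|g|^2\big)dt+O\big(r^2(1+v^3)\big)dt-2|g|^2Ap\cdot dB .
\]
By~\eqref{eq:force}, $p\cdot Ap+w|g|^2=g\cdot\nabla V=O(r)$. The whole drift is thus $O(r^2(1+v^3))=\tO(s^{-1/2})$. The integrand of the martingale is $\tO(s^{1/2})$, hence bounded, so the martingale is H\"older of every order less than $1/2$. It follows that $J$ has a finite limit $J_*$, and that
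\[
w|g|^4=J+O(r^3)=J_*+\tO(s^{1/2}).
\]
Choose a sign $\varsigma\in\{+,-\}$ with $\varsigma J_*\ge0$. Since $|g|^4\ge s^2/c$, the negative part of $\varsigma w$ satisfies
\begin{equation}\label{eq:sign}
(\varsigma w)^-=\tO(s^{-3/2}).
\end{equation}

\emph{Step 2: the repulsive directions.} We now argue path by path. Let $Y=q_t-q_*$. By \eqref{eq:taylor}, \eqref{eq:local} and~\eqref{eq:orders},
\[
dp_t=\big(w\,A(q_*)Y+\tO(s^{-1})\big)dt+dB_t ,
\]
and $B$ is bounded on $\Omega_*$. Applying $\Pi_0(q_*)$ and integrating gives $\Pi_0(q_*)p_t=\tO(1)$.

Let $y$ be the coordinate of $Y$ along an eigenvector of $A(q_*)$ whose eigenvalue $\alpha$ has sign $\varsigma$. Then $w\alpha y=|\alpha|(\varsigma w)^+y+\tO(s^{-1})$ by~\eqref{eq:sign}. For $t_0$ close to $t_*$, this gives
\[
\dot y(t)=\tO(1)+\int_{t_0}^t|\alpha|\,(\varsigma w)^+\,y .
\]
Since $y\to0$, Lemma~\ref{l:ode} gives $y=\tO(s)$. Thus $\Pi_\varsigma(q_*)Y=\tO(s)$.

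If $\varsigma=-$, then~\eqref{eq:taylor} implies $-s=\tau(q_t)\ge-c|\Pi_-(q_*)Y|^2-c|Y|^3$. The right-hand side is $\tO(s^{3/2})$, which is impossible. So $\varsigma=+$, and the lemma follows.
\end{proof}

\subsection{Phase space volume of the collapsing trajectories}\label{sec:vol}

\begin{proof}[Proof of Theorem~\ref{th:saddle}]
Let $C$ be a component of $C_*$ with $n_+\ge1$. We must show that $\Omega_C=\Omega_*\cap\{q_*\in C\}$ has probability zero.

Fix $\eta=1/(8n+8)$. For small $h>0$, cover $C\cap K$ by at most $ch^{-n_0/2}$ balls of radius $\sqrt h$, with centers $\bar q_j\in C\cap K$. Define
\begin{align*}
\mathcal Q_j&=\big\{q\in S\cap K:\ |q-\bar q_j|\le h^{1/2-\eta},\ |\Pi_+(\bar q_j)(q-\bar q_j)|\le h^{1-\eta}\big\},\\
\mathcal P_j&=\big\{p\in\R^d:\ |p|\le h^{-1/2-\eta},\ |\Pi_0(\bar q_j)p|\le h^{-\eta}\big\}.
\end{align*}
Let $\Omega_h\subset\Omega_*$ be the event that, for some $j$, $(q_t,p_t)\in\mathcal Q_j\times\mathcal P_j$ for all $s\in[h,2h]$.

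If $|q_*-\bar q_j|\le\sqrt h$, the projectors at $q_*$ and $\bar q_j$ differ by $O(\sqrt h)$. Also $\Pi_+(\bar q_j)(q_*-\bar q_j)=O(h)$, because $\Pi_+(\bar q_j)$ vanishes on $T_{\bar q_j}C$. By Lemmas~\ref{l:speed} and~\ref{l:squeeze}, almost every path of $\Omega_C$ therefore belongs to $\Omega_h$ for all small $h$. By Fatou's lemma, it suffices to prove that $\Pr(\Omega_h)\to0$.

We first consider positions. Near $\bar q_j$, the manifold $S$ is a graph of bounded slope over $T_{\bar q_j}S$. The co-area formula on $S$ gives
\begin{equation}\label{eq:volq}
\int_h^{2h}\mathrm{area}\,(\mathcal Q_j\cap\Sigma_{t_*-s})\,ds\le\int_{\mathcal Q_j}|g|\,d\mathrm{vol}_S\le c\,h^{(1-\eta)n_++(1/2-\eta)(1+n_-+n_0)} .
\end{equation}

We turn to momenta. Let $q\in\mathcal Q_j\cap\Sigma_t$ with $s\in[h,2h]$, so that $|g(q)|\ge\sqrt h/c$. Let $(f_i)_{i\le n_0}$ be an orthonormal basis of $T_{\bar q_j}C$. Each $f_i$ is within $O(h^{1/2-\eta})$ of $T_qS$, and $g(q)\cdot f_i=O(h^{1-2\eta})$ by~\eqref{eq:taylor}. Hence the orthogonal projection $f_i'$ of $f_i$ on $T_q\Sigma_t$ satisfies $f_i'=f_i+O(h^{1/2-2\eta})$. The vectors $f_i'$ are thus almost orthonormal.

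Two admissible momenta $p,p'\in\mathcal P_j$ at $q$ differ by an element of $T_q\Sigma_t$, so $|f_i'\cdot(p-p')|=|f_i\cdot(p-p')|\le2h^{-\eta}$. The admissible momenta in $\mathcal P_j$ therefore have $n$-dimensional measure at most
\begin{equation}\label{eq:volp}
c\,h^{-\eta n_0-(1/2+\eta)(n-n_0)} .
\end{equation}

Average~\eqref{eq:density} over $s\in[h,2h]$, and use \eqref{eq:volq}, \eqref{eq:volp} and $n-n_0=n_++n_--1$. This gives
\[
\Pr(\Omega_h)\le\frac ch\sum_j\int_h^{2h}\nu_{t_*-s}(\mathcal Q_j\times\mathcal P_j)\,ds\le c\,h^{n_+/2-(2n+2)\eta}\le c\,h^{1/4},
\]
which concludes the proof.
\end{proof}

\begin{remark}[The weight of a killed path]\label{rem:weight}
Along a path converging to a death, $v\ge1/|g|\to\infty$. In~\eqref{eq:energy}, the friction term is $\beta/2$ times the bracket of the martingale term, so $H(q_t,p_t)-\W_{0,t}$ is bounded above. Thus $\e^{-\beta\W_{0,t}}\to0$ almost surely on this event. The weight $0$ given to these paths is the limit of their Jarzynski weight.
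\end{remark}

\section{Jarzynski--Crooks identity}\label{sec:JC}

Section~\ref{sec:killed} gives a relation between the surviving forward and backward paths. It is combined with Theorem~\ref{th:saddle} in Section~\ref{sec:main}.

\subsection{Killed processes}\label{sec:killed}

The next statement is a version, for~\eqref{eq:SCL}, of the relation for absolutely irreversible processes of Murashita, Funo and Ueda~\cite{MFU}. The use of Girsanov's theorem for such relations is standard, see~\cite{CG}. Assumption (MB) is not needed.

\begin{proposition}\label{p:killed}
Let $\theta\in[0,T)$, and let $\E_{\theta,x}$ refer to~\eqref{eq:SCL} started from $x\in\cE_\theta$. For every nonnegative measurable functional $\varphi$ of paths on $[\theta,T]$,
\begin{equation}\label{eq:killed}
\int\E_{\theta,x}\big[\varphi\,\e^{-\beta\W_{\theta,T}}\big]\,\e^{-\beta H(x)}\nu_\theta(dx)=Z_T\,\E\big[\varphi^{\rm r}(q^{\rm b},p^{\rm b})\,\mathbf 1_{\zeta^{\rm b}>T-\theta}\big].
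\end{equation}
In particular,
\begin{equation}\label{eq:defect}
\E\,\e^{-\beta\W_{0,T}}=\frac{Z_T}{Z_0}\,\Pr(\zeta^{\rm b}=\infty).
\end{equation}
\end{proposition}

\begin{proof}
By monotone convergence, we may assume that $\varphi$ vanishes on paths leaving some compact subset of $\cE$. The forward and backward dynamics are obtained from the processes $x^\pm$ of Lemma~\ref{l:dual}, with $\vartheta=0$, by adding the drift $-\gamma_Pp=-\frac\beta2\sigma_P\sigma_P^Tp$. On the paths considered, Girsanov's theorem gives in both cases the density
\[
\exp\Big(-\frac\beta2\int p\cdot\sigma_P\,dW-\frac{\beta^2}8\int|\sigma_P^Tp|^2dt\Big).
\]
For $x^\pm$, It\^o's formula reads $dH=(\pm w+\frac12|\sigma_P|^2)\,dt+p\cdot\sigma_P\,dW$. Parametrize both paths by $t\in[\theta,T]$, and let $H_\theta$, $H_T$ be their energies at the two ends. The densities are then
\[
\rho^\pm=\exp\Big(\mp\frac\beta2\big(H_T-H_\theta-\W_{\theta,T}\big)+\int_\theta^T\Big(\frac\beta4|\sigma_P|^2-\frac{\beta^2}8|\sigma_P^Tp|^2\Big)dt\Big).
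\]
They satisfy $\rho^+\e^{-\beta H_\theta-\beta\W_{\theta,T}}=\rho^-\e^{-\beta H_T}$. Apply Lemma~\ref{l:dual} to the product of $\varphi$ and this functional.
\end{proof}

\subsection{The identity across Morse--Bott singularities}\label{sec:main}

We need a notation for the component created at a birth. Suppose that $\N$ is compact, so that there are finitely many births. A birth $C$ has a compact neighborhood $U$ in $\N$ such that $U\cap\C=C$ and $t>t_C$ on $U\setminus C$. Fix $\theta_C\in(t_C,T)$ close to $t_C$, and smaller than all the values of $t$ on the boundary of $U$. Then $U\cap\{t\le\theta_C\}$ is open and closed in $\N\cap\{t\le\theta_C\}$.

The \emph{newborn set} $\Sigma_C=\{q:(\theta_C,q)\in U\}$ is a nonempty compact union of regular components of $\Sigma_{\theta_C}$. Let $Z_C$ be the mass of $\mathbf 1_{q\in\Sigma_C}\,\e^{-\beta H}\nu_{\theta_C}$. Let $\E_C$ refer to~\eqref{eq:SCL} started at time $\theta_C$ from this measure, normalized.

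\begin{theorem}[Jarzynski--Crooks identity with singular constraints]\label{th:main}
Assume {\rm(MB)}.
\begin{enumerate}[\rm(i)]
\item Suppose that there is no birth, and that the backward positions are almost surely bounded during their lifetime. Then the Jarzynski--Crooks identity holds.
\item If $\N$ is compact, the following properties are equivalent:
\begin{enumerate}[\rm(a)]
\item the Jarzynski--Crooks identity holds;
\item $\E\,\e^{-\beta\W_{0,T}}=Z_T/Z_0$;
\item no birth is connected to the final time.
\end{enumerate}
\item If $\N$ is compact, then for every nonnegative measurable function $\psi$ on $\cE_T$,
\begin{equation}\label{eq:births}
\begin{aligned}
Z_T\int\psi\,d\mu_T={}&Z_0\,\E\big[\psi(q_T,p_T)\,\e^{-\beta\W_{0,T}}\big]\\
&+\sum_{\text{\rm births }C}Z_C\,\E_C\big[\psi(q_T,p_T)\,\e^{-\beta\W_{\theta_C,T}}\big].
\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}

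In particular, suppose that $\N$ is compact and that all the singular components are saddles. By Theorem~\ref{th:saddle}, both processes are then almost surely defined on $[0,T]$, and the conclusion of~\cite[Theorem~5.3]{LRS} holds without any change.

The standard free energy $F(z)=-\beta^{-1}\ln\int_{\xi=z}\e^{-\beta V}(\det G)^{-1/2}$ is recovered as in~\cite[Section~5.3]{LRS}, since only the two regular end points are involved. Set $\psi_t=(\det G)^{-1/2}\exp(\frac\beta2\dot z(t)\cdot G^{-1}\dot z(t))$. Integrating over momenta gives $Z_t\int\psi_t\,d\mu_t=(2\pi/\beta)^{n/2}\e^{-\beta F(z(t))}$ for $t\in\{0,T\}$. So, whenever~\eqref{eq:JC} holds and the two free energies are finite,
\[
F(z(T))-F(z(0))=-\frac1\beta\ln\frac{\E\big[\psi_T(q_T)\,\e^{-\beta\W_{0,T}}\big]}{\E\,[\psi_0(q_0)]}.
\]

\begin{proof}
Under the assumptions of (i), Theorem~\ref{th:saddle} gives $\zeta^{\rm b}=\infty$ almost surely. Proposition~\ref{p:killed} with $\theta=0$ then gives~\eqref{eq:JC}. From now on $\N$ is compact.

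\smallskip\noindent
\emph{Step 1: proof of} (iii). By Theorem~\ref{th:saddle}, the event $\{\zeta^{\rm b}\le T\}$ is, up to a null set, the disjoint union over the births $C$ of the events $\Omega^{\rm b}_C$ that the backward path converges to a point of $C$. We claim that, up to a null set,
\[
\Omega^{\rm b}_C=\big\{\zeta^{\rm b}>T-\theta_C,\ q^{\rm b}_{T-\theta_C}\in\Sigma_C\big\}.
\]
Indeed, the part of a path with $t\le\theta_C$ is connected, so it is either contained in $U$ or disjoint from $U$. This gives the inclusion from left to right. Conversely, a path that stays in $U$ is killed, because $U\cap\{t=t_C\}=C$. Its limit then lies in $U\cap\C=C$.

Apply~\eqref{eq:killed} with $\theta=\theta_C$ and $\varphi=\mathbf 1_{q_{\theta_C}\in\Sigma_C}\psi(q_T,p_T)$. This gives
\begin{equation}\label{eq:term}
Z_C\,\E_C\big[\psi(q_T,p_T)\,\e^{-\beta\W_{\theta_C,T}}\big]=Z_T\,\E\big[\psi(q^{\rm b}_0,p^{\rm b}_0)\,\mathbf 1_{\Omega^{\rm b}_C}\big].
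\end{equation}
Summing over $C$ and adding~\eqref{eq:killed} with $\theta=0$ and $\varphi=\psi(q_T,p_T)$ yields~\eqref{eq:births}.

\smallskip\noindent
\emph{Step 2: reduction of} (ii). By Proposition~\ref{p:killed}, each of (a) and (b) is equivalent to $\Pr(\zeta^{\rm b}=\infty)=1$. It remains to prove that $\Pr(\Omega^{\rm b}_C)>0$ if and only if $C$ is connected to the final time. One implication is immediate, since a path of $\Omega^{\rm b}_C$ is such a connection.

\smallskip\noindent
\emph{Step 3: a connection produces a Hamiltonian trajectory.} Suppose that $C$ is connected to the final time. The connecting path passes through $\Sigma_C$ at time $\theta_C$. Since $t$ is a submersion on $\N\setminus\C$, its restriction to $[\theta_C,T]$ can be replaced by a piecewise smooth path with the same end points. Minimize the action
\[
\int_{\theta_C}^T\Big(\tfrac12|\dot x|^2-V(x)\Big)dt
\]
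over the $H^1$ paths with these end points and with $\xi(x(t))=z(t)$. The potential is bounded on $\N$ and the constraint is preserved by uniform limits, so a minimizer $x$ exists.

This minimizer avoids $\C$. Indeed, suppose $(t',x(t'))\in\C$. By (MB1), there is $\omega\in\R^m$ with $\nabla\xi(x(t'))\,\omega=0$ and $\omega\cdot\dot z(t')\ne0$. As $t\to t'$,
\[
c^{-1}|t-t'|\le\big|\omega\cdot\big(\xi(x(t))-\xi(x(t'))\big)\big|\le c\,|x(t)-x(t')|^2\le c\,|t-t'|\,\Big|\int_{t'}^t|\dot x|^2\Big| .
\]
The last integral tends to $0$, a contradiction.

In local coordinates on $\N\setminus\C$ that include $t$, the Lagrangian is smooth, and quadratic in the velocity with a positive definite leading part. So $x$ is smooth and satisfies the Euler--Lagrange equation, which says that $\ddot x+\nabla V(x)$ is normal to $\Sigma_t$. Differentiating the constraint twice identifies this normal force with $\nabla\xi\,\lambda$. Thus $(x,\dot x)$ is a Hamiltonian trajectory on $[\theta_C,T]$.

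All the initial conditions in a neighborhood of its starting point also give Hamiltonian trajectories defined up to $T$. By Lemma~\ref{l:support}, the process started from any of them survives with positive probability. The left-hand side of~\eqref{eq:term} is then positive for $\psi=1$, and $\Pr(\Omega_C^{\rm b})>0$.
\end{proof}

\section{Illustrations}\label{sec:ex}

We apply Theorem~\ref{th:main} to a pulled chain in Section~\ref{sec:chain}, and show the role of nondegeneracy in Section~\ref{sec:cubic}.

\subsection{A chain with rigid bonds}\label{sec:chain}

Consider a chain pinned at one end, with bond vectors $b_1,\dots,b_\ell\in\R^3$, $\ell\ge3$. It may interact with solvent particles in a periodic box. The smooth potential, the masses and the friction are arbitrary. Rigid unit bonds and a prescribed end-to-end distance $R(t)$ correspond to
\[
\xi=\big(|b_1|^2,\dots,|b_\ell|^2,|b_1+\dots+b_\ell|^2\big),\qquad z(t)=\big(1,\dots,1,R(t)^2\big).
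\]
The full rank assumption fails whenever $R(t)\in\{\ell-2,\ell-4,\dots\}$. It thus restricts $R$ to an interval of length less than $2$, however long the chain is.

\begin{proposition}\label{p:chain}
Let $R:[0,T]\to(0,\ell)$ be smooth, with $\dot R$ nowhere zero and $R(0),R(T)\notin\ell+2\mathbb Z$. Then both processes almost surely survive, and the Jarzynski--Crooks identity holds.
\end{proposition}

\begin{proof}
The track is compact. The first $\ell$ constraints are independent and $\dot R\neq0$, so (MB1) holds. The solvent variables only enlarge the critical manifolds. Hence the time function is, up to a change of variable with nonzero derivative, the function $|\sum b_i|^2$ on $(\mathbb S^2)^\ell$.

We repeat the classical computation of its Hessian from the theory of linkages~\cite{Fa}. The critical points with $R=|\sum b_i|>0$ are $b_i=\epsilon_ie$, with $e\in\mathbb S^2$, $\epsilon_i=\pm1$ and $\sum\epsilon_i=R$. Let $\ell_\pm$ be the number of signs $\pm$. Write $b_i=\epsilon_i(\sqrt{1-|y_i|^2}\,e+y_i)$ with $y_i\perp e$, and set $\bar y=R^{-1}\sum\epsilon_iy_i$. Then
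\[
\Big|\sum b_i\Big|^2=R^2-R\sum\epsilon_i|y_i-\bar y|^2+O(|y|^4).
\]
The form $\sum\epsilon_i|y_i|^2$ has signature $(2\ell_+,2\ell_-)$. It is positive on the plane of constant sequences, which is the tangent space of the critical sphere. On the orthogonal complement $\{\bar y=0\}$ of this plane, it is thus nondegenerate with signature $(2\ell_+-2,2\ell_-)$. This proves (MB2).

Since $0<R<\ell$, one has $\ell_-\ge1$ and $\ell_+\ge2$. All the singular components are therefore saddles, and Theorems~\ref{th:saddle} and~\ref{th:main} apply.
\end{proof}

\subsection{A degenerate critical point}\label{sec:cubic}

Let $\D$ be a two-dimensional torus and $V=0$. Let $\xi$ be a smooth function equal to $x(x^2+2y^2)$ near the origin, with no other critical point on its zero level.

Such a function exists. Take any smooth extension $\xi_0$ of the cubic, and a smooth $\phi\ge0$ vanishing exactly on a small closed disc around the origin. Then take $\xi=\xi_0-a\phi$, where $a$ is a regular value of $\xi_0/\phi$ on $\{\phi>0\}$.

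\begin{proposition}\label{p:cubic}
Let $z(t)=t-T/2$ with $T$ small enough. Then $\N$ is compact, {\rm(MB1)} holds, and $\C$ is a single point which is not a local extremum of the time function. Nevertheless, for every smooth $\sigma$,
\[
\E\,\e^{-\beta\W_{0,T}}<Z_T/Z_0 .
\]
\end{proposition}

\begin{proof}
The origin is the only critical point of the cubic, which changes sign there. The first assertions follow. By~\eqref{eq:defect}, it remains to show that~\eqref{eq:SCL} with the reversed schedule $\xi(q_t)=s=T/2-t$ is killed with positive probability.

Near the origin, and for $s>0$, set $Q=s^{-1/3}q$ and $Q'=s^{2/3}p+Q/3$. Then $Q$ lies on the curve $\Gamma=\{x(x^2+2y^2)=1\}$, the vector $Q'$ is tangent to $\Gamma$, and
\[
dQ=Q'\,\frac{dt}s,\qquad dQ'=\Big(\frac29Q-\frac13Q'\Big)\frac{dt}s+s^{2/3}dp .
\]
Near $Q_0=(1,0)$, one has $|Q|^2=1-y^2/3+O(y^4)$ on $\Gamma$. Set
\[
\mathcal L=\tfrac12|Q'|^2+\tfrac19(1-|Q|^2).
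\]
There are then a compact arc $\Gamma_0$ around $Q_0$ and $l>0$ such that $\mathcal L\ge0$ over $\Gamma_0$, and $\mathcal L\ge l$ over its end points. The set $\mathcal O=\{Q\in\Gamma_0,\ \mathcal L<l\}$ is bounded, and it can only be left through $\{\mathcal L=l\}$.

The constraining force is orthogonal to $Q'$, and $s^{2/3}p$ is bounded in $\mathcal O$. So, in $\mathcal O$,
\[
d\mathcal L=\Big(-\frac{|Q'|^2}{3s}+O(1)\Big)dt+s^{2/3}Q'\cdot dB .
\]
Hence $\mathcal L+cs$ is a nonnegative supermartingale until the exit from $\mathcal O$. Fix $s_1\in(0,T/2)$ with $cs_1\le l/4$. A path in $\mathcal O\cap\{\mathcal L<l/4\}$ at $s=s_1$ stays in $\mathcal O$ for all $s\in(0,s_1]$ with probability at least $1/2$. It then converges to the origin and is killed.

Finally, $q=(s^{1/3},0)$ is a Hamiltonian trajectory for $0<s\le T/2$, on which $(Q,Q')=(Q_0,0)$. By continuous dependence on initial data and Lemma~\ref{l:support}, the process lies in $\mathcal O\cap\{\mathcal L<l/4\}$ at $s=s_1$ with positive probability.
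\end{proof}

\section{Appendix: Two technical results}\label{sec:app}

The first result was used in the proof of Lemma~\ref{l:squeeze}. The second shows that (MB) is a generic condition.

\begin{lemma}\label{l:ode}
Let $y\in C^1([t_0,t_*))$ tend to $0$ at $t_*$, and suppose that
\[
\dot y(t)=k(t)+\int_{t_0}^ta\,y ,
\]
where $a\ge0$ is continuous and $|k|\le\bar k$ for a nondecreasing function $\bar k$. Then $|y(t)|\le2\int_t^{t_*}\bar k$.
\end{lemma}

\begin{proof}
Suppose that $y(t)>0$. If $y>0$ on $[t_0,t]$, then $\dot y(t)\ge-\bar k(t)$. Otherwise, let $t'$ be the last zero of $y$ before $t$. Then $\dot y(t')\ge0$, and
\[
\dot y(t)\ge\dot y(t')+k(t)-k(t')\ge-2\bar k(t).
\]
The same argument applies to $-y$. Hence $\frac d{dt}|y|\ge-2\bar k$ almost everywhere, and it remains to integrate from $t$ to $t_*$.
\end{proof}

\begin{proposition}\label{p:generic}
Let $\D=\R^d$, and let $\xi_0$ and $z$ be smooth. For Lebesgue almost every $(L,l)\in\R^{m\times d}\times\R^m$, the map $\xi(q)=\xi_0(q)+Lq+l$ has $z(0)$ and $z(T)$ as regular values and satisfies {\rm(MB)}, with isolated singular points.
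\end{proposition}

\begin{proof}
The claim on $z(0)$ and $z(T)$ follows from Sard's theorem, applied for each $L$. Consider the map
\[
(t,q,\omega)\in(0,T)\times\R^d\times\mathbb S^{m-1}\longmapsto\big(\xi(q)-z(t),\ \nabla\xi(q)\,\omega\big)\in\R^m\times\R^d ,
\]
whose zeros project onto $\C$. Its derivative with respect to $(L,l)$ is onto. By parametric transversality, $0$ is a regular value for almost every $(L,l)$. The two dimensions are equal, so at each zero the linearization
\[
(\delta t,\delta q,\delta\omega)\longmapsto\big(\nabla\xi^T\delta q-\dot z\,\delta t,\ \nabla^2(\omega\cdot\xi)\,\delta q+\nabla\xi\,\delta\omega\big),\qquad\delta\omega\perp\omega,
\]
is bijective. The surjectivity of its first component is (MB1). It implies that $\ker\nabla\xi=\R\omega$ and $\omega\cdot\dot z\ne0$.

Differentiating $\omega\cdot\xi(q)=\omega\cdot z(t)$ twice along $\N$ shows that the Hessian of the time function is the restriction of $\nabla^2(\omega\cdot\xi)/(\omega\cdot\dot z)$ to $\ker\nabla\xi^T$. If $\delta q$ is in its kernel, then $\nabla^2(\omega\cdot\xi)\,\delta q$ lies in the range of $\nabla\xi$. It therefore equals $-\nabla\xi\,\delta\omega$ for some $\delta\omega\perp\omega$. Injectivity of the linearization gives $\delta q=0$, which proves (MB2).
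\end{proof}

\end{document}
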